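# Growth thresholds for non-coercive optimal control problems with drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove existence of solutions to autonomous Lagrange problems with control-affine dynamics, fixed endpoints and no state or control constraints. The lagrangian is Lipschitz in the state, and convex with only linear growth in the control. Problems are assumed feasible, with an a priori bound on trajectories. Superlinearity is replaced by a condition which depends on the step $k$ of the Lie brackets of the controlled vector fields. For costs $h(|u|)$ of class $C^{1,1}_{loc}$ and $k\neq3$, this condition is necessary and sufficient for the solvability of all smooth problems of step at most $k$. For $h(r)=r-((1+r)^\alpha-1)/\alpha$, $\alpha<1$, the exact range is $\alpha\ge0$ if $k\le2$, $\alpha\ge2/3$ if $k=3$, and $\alpha>1-1/k$ if $k\ge4$.

**Key–Words:** Optimal control problems, slow growth, Lie brackets, impulsive controls, almost convexity

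## 1 Introduction

The least cost of steering a system to a target may fail to be attained for two reasons: minimizing controls may oscillate, or they may concentrate into impulses. The classical theory deals with the first by convexity and with the second by superlinear growth. Our aim is to find how much growth is really needed when the system has a drift which the controls cannot cancel.

We study the problem $(\mathcal{OCP})$ of minimizing

$$J(x,u):=\int_a^b f_0(x(t),u(t))\,dt \tag{1}$$

over the *admissible pairs*, namely those $(x,u)\in W^{1,1}([a,b],\mathbb R^n)\times L^1([a,b],\mathbb R^m)$ for which

$$x'=X_0(x)+\sum_{i=1}^m u_iX_i(x)\ \text{ a.e.},\qquad x(a)=A, \tag{2}$$

and $x(b)=B$. Here $a<b$, and $X_0$ is the *drift*. If $f_0(x,\cdot)$ is convex and superlinear, the Direct Method applies (see [12]). We let $f_0(x,\cdot)$ grow only linearly.

For the calculus of variations, where $x'=u$, much is known in this case: see Clarke [13], Cellina, Treu & Zagatti [11], Crasta & Malusa [14] and Cellina & Ferriero [9]. Roughly speaking, it suffices that the energy $u\cdot\nabla_uf_0-f_0$ tend to infinity with $|u|$. Mariconda [16] and Bettiol & Mariconda [5] treat driftless systems, and Cannarsa, Frankowska & Marchini [6] use a condition of Clarke's type for nonlinear Bolza problems. The basic mechanism is that a fast piece of trajectory can be traversed more slowly, at a lower cost. But if $X_0$ is not a combination of $X_1,\dots,X_m$, a reparametrized trajectory is no longer a trajectory.

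Carlota & Chá [7], whose paper is our starting point, consider (2) without convexity or superlinearity. Using the almost convexity of [10] and [8], they turn relaxed solutions into true ones. For unbounded controls, however, the relaxed solution has to be supplied by other means. Guerra & Sarychev [15] prove that linear growth yields *generalized* minimizers, and show by an example that these may jump. Lie brackets have been used to study continuity of the value function [3], [20] and infimum gaps [18]. We know of no earlier result which relates them to the growth needed for an ordinary minimizer.

We show that this growth is governed by the *step* $k$, the length of the brackets of $X_1,\dots,X_m$ needed to span $\mathbb R^n$. Take for instance $f_0=h(|u|)$ of class $C^{1,1}_{loc}$, with $h\ge0$ convex, $h(0)=0$ and $h(r)/r\to1$, and let $h^*$ be the polar of $h$. A model is

$$h_\alpha(r):=r-\frac{(1+r)^\alpha-1}{\alpha}\quad(\alpha<1),\qquad h_0(r):=r-\log(1+r). \tag{3}$$

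Consider the smooth problems which are feasible and obey the a priori bound in (BH4) below. All those of step at most $k$ have a solution exactly in the following cases.

| step | general $h$ | $h=h_\alpha$ |
|---|---|---|
| $k\le2$ | $h^*$ is unbounded on $[0,1)$ | $\alpha\ge0$ |
| $k=3$ | see below | $\alpha\ge2/3$ |
| $k\ge4$ | $(1-p)^{k-1}h^*(p)$ is unbounded on $[0,1)$ | $\alpha>1-1/k$ |

Thus the energy condition of the calculus of variations survives up to step two and fails from step three on. It also suffices for controllable linear systems and for higher-order equations. Without any bracket condition, no such $h$ suffices.

In step three the critical exponent gives existence, because a smooth drift produces a logarithmic gain. For general $h$ our necessary and our sufficient condition in that step do not quite meet (Remark 18). If locally Lipschitz drifts are allowed, the last line of the table is exact for every $k\ge3$. The existence theorems themselves allow non-radial and state-dependent lagrangians. Combined with [7], they also cover almost convex ones.

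The existence proofs go as follows.

**Step 1.** Allow impulses, by treating time as a state variable, and solve the enlarged problem.

**Step 2.** If the minimizer has an impulsive part, spend some time on it. This lowers the cost, but the drift moves the endpoint away from $B$.

**Step 3.** Return to $B$ by means of brackets, and estimate the cost of doing so.

**Step 4.** Show that the gain exceeds this cost, so that there was no impulsive part.

Section 2 contains the definitions and the known results which we use. Section 3 states the Basic Hypotheses and prepares Steps 1 to 3. The existence theorems and their converses are proved in section 4, and section 5 gives examples.

## 2 Slow growth and Lie brackets

Let $f_0(x,\cdot)\ge0$ be convex, with at most linear growth locally uniformly in $x$, and put $f_0^\infty(x,w):=\lim_{r\to\infty}f_0(x,rw)/r$.

**Definition 1** *For $K\subset\mathbb R^n$ compact and $E\ge0$, set*

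$$\sigma_K(E):=\inf_{x\in K,\ |w|=1}\ \sup_{r>0}\left\{f_0^\infty(x,w)-\frac{f_0(x,rw)+E}{r}\right\}. \tag{4}$$

*Each of the following conditions is understood to hold for every $K$:*

- $(G)$, *also written* $(G_1)$: $\ \sigma_K(E)>0$ *for every* $E$;
- $(G_k)$, *for* $k\ge2$: $\ \limsup_{E\to\infty}E\,\sigma_K(E)^{k-1}=\infty$;
- $(G_3^*)$: $\ \limsup_{R\to\infty}\int_R^{R^2}\sigma_K(r^2)\,dr=\infty$.

The number $\sigma_K(E)$ is what one saves, per unit length, by moving at finite speed instead of jumping, when a unit of time has price $E$. The function $\sigma_K$ is nonnegative, bounded and nonincreasing. Hence $(G_k)\Rightarrow(G)$ and $(G_3)\Rightarrow(G_3^*)\Rightarrow(G)$.

**Remark 2** Let $\mathcal H$ be the class of convex $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $h(r)/r\to1$. Such an $h$ is nondecreasing and 1-Lipschitz. Its polar $h^*(p):=\sup_{r\ge0}(pr-h(r))$ is finite and nondecreasing on $[0,1)$, with $h^*(0)=0$. We have $h^*(p)\le E$ if and only if $(h(r)+E)/r\ge p$ for all $r>0$. So, for $f_0=h(|u|)$, (4) is the distribution function of $h^*$:

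$$\sigma(E)=\big|\{p\in(0,1):h^*(p)>E\}\big|. \tag{5}$$

Therefore $(G_k)$ says that $(1-p)^{k-1}h^*(p)$ is unbounded on $[0,1)$, and

$$\int_0^\infty\sigma(r^2)\,dr=\int_0^1\sqrt{h^*(p)}\,dp .$$

In particular $(G)$ means $rh'(r)-h(r)\to\infty$, which is the condition of [11], [9].

We use the convention $[X,Y]:=DY\,X-DX\,Y$. Smooth means $C^\infty$.

**Definition 3** *The smooth fields $X_1,\dots,X_m$ have step at most $k$ at $x$ if they and their iterated brackets of length at most $k$ span $\mathbb R^n$ at $x$.*

*If $X_0$ is smooth too, let $\mathcal M$ be the smallest $C^\infty(\mathbb R^n)$-module of vector fields which contains $X_i$ and $[X_i,X_j]$ for $1\le i,j\le m$ and satisfies*

$$Y,\ [X_1,Y],\dots,[X_m,Y]\in\mathcal M\ \Longrightarrow\ [X_0,Y]\in\mathcal M .$$

*The rank condition $(RC)$ holds if $\mathcal M$ spans $\mathbb R^n$ at every point.*

Note that $[X_0,X_i]\in\mathcal M$ always. Condition $(RC)$ holds if the step is at most two everywhere. Since constant fields commute, it also holds for controllable linear systems, and for equations $q^{(l)}=\varphi(q,\dots,q^{(l-1)})+u$ with $\varphi$ smooth.

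The next statement collects two standard forms of the Chow–Rashevskii theorem for the driftless system

$$y'=\sum_{i=1}^m w_iX_i(y)\quad\text{on }[0,1]. \tag{6}$$

**Proposition 4** *(See [1], [19].) Let the step be at most $k$ at $x_0$.*

*(i) There is $C$ such that every $x$ near $x_0$ can be steered to $x_0$ by (6) with $\|w\|_1\le C|x-x_0|^{1/k}$.*

*(ii) There are controls of arbitrarily small $L^1$ norm at which the endpoint map of (6) from $x_0$, defined on $L^\infty$, is a submersion.*

Finally, for possibly non-convex $f_0$, define

$$L(x,v):=\inf\Big\{f_0(x,u):v=X_0(x)+\sum_i u_iX_i(x)\Big\}.$$

Bipolars are taken in the second variable. One calls $L(x,\cdot)$ *almost convex* if, whenever $L^{**}(x,v)<L(x,v)$, there are $0\le\lambda<1<\Lambda$ with

$$L^{**}(x,v)=\tfrac{\Lambda-1}{\Lambda-\lambda}L(x,\lambda v)+\tfrac{1-\lambda}{\Lambda-\lambda}L(x,\Lambda v).$$

**Proposition 5** *(See [7, Th. 9].) Let $X_0,\dots,X_m$ be continuous. Let $f_0$ and $f_0^{**}$ be finite, nonnegative and lower semicontinuous, with $f_0(x,u)\ge c_1+c_2|u|$, $c_2>0$. Suppose that some admissible pair has finite cost and that every $L(x,\cdot)$ is almost convex. If the problem with lagrangian $f_0^{**}$ has a solution, so does $(\mathcal{OCP})$.*

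This is the unconstrained case of the cited theorem. Its closedness hypotheses follow from lower semicontinuity and the lower bound on $f_0$.

## 3 Basic Hypotheses and auxiliary results

Our Basic Hypotheses, assumed throughout this section, are:

**(BH1)** $X_0$ is locally Lipschitz and $X_1,\dots,X_m$ are smooth.

**(BH2)** $f_0:\mathbb R^n\times\mathbb R^m\to[0,\infty)$ is convex in $u$, and $f_0(x,u)\ge c_1+c_2|u|$ with $c_1\in\mathbb R$, $c_2>0$.

**(BH3)** For each compact $K$ there is $C_K$ such that, for $x,\tilde x\in K$ and all $u$,
$$f_0(x,u)\le C_K(1+|u|),\qquad |f_0(x,u)-f_0(\tilde x,u)|\le C_K(1+|u|)\,|x-\tilde x| .$$

**(BH4)** An admissible pair exists. For each $N$, the solutions of (2) with $\|u\|_1\le N$ are defined on $[a,b]$ and are uniformly bounded.

The bound in (BH4) holds, for instance, if the fields have at most linear growth. In one theorem we will also need the Smoothness Hypothesis

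**(SH)** $f_0\in C^{1,1}_{loc}$, and $|\nabla_xf_0(x,u)-\nabla_xf_0(\tilde x,u)|\le C_K(1+|u|)|x-\tilde x|$ on each compact $K$.

For $W=(w_0,w)\in\mathbb R\times\mathbb R^m$ write $|W|:=|w_0|+|w|$. Define

$$F(x,w_0,w):=w_0\,f_0(x,w/w_0)\ \ (w_0>0),\qquad F(x,0,w):=f_0^\infty(x,w).$$

**Proposition 6** *The function $F$ is continuous and $F(x,\cdot)$ is sublinear. For $x,\tilde x\in K$ and $\kappa\ge-1$,*

$$0\le F(x,W)\le C_K|W|,\qquad |F(x,W)-F(\tilde x,W)|\le C_K|W|\,|x-\tilde x|, \tag{7}$$

$$F(x,(1+\kappa)w_0,w)\le F(x,W)+C_K|\kappa|\,|W| . \tag{8}$$

*If $|w|=1$, $E>0$ and $0\le\theta\le\sigma_K(E)/E$, then*

$$F(x,0,w)-F(x,\theta,w)\ge(E-C_K)\,\theta . \tag{9}$$

**Proof:** $F(x,\cdot)$ is the closed sublinear function generated by $f_0(x,\cdot)$, and (7) follows from (BH3). By subadditivity $F$ is Lipschitz in $w$. As a function of $w_0\in[0,\infty)$ it is finite, closed and convex, hence continuous. So $F$ is continuous.

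Inequality (8) follows from sublinearity and (7), on writing $((1+\kappa)w_0,w)$ as $W+(\kappa w_0,0)$ if $\kappa\ge0$, and as $(1+\kappa)W+|\kappa|(0,w)$ if $\kappa<0$.

The left side $\gamma(\theta)$ of (9) is concave, with $\gamma(0)=0$. By continuity we may assume $0<E\theta<\sigma_K(E)$. By (4) there is $\theta'=1/r>0$ with $\gamma(\theta')\ge E\theta'+E\theta$. If $\theta\le\theta'$, concavity gives $\gamma(\theta)\ge E\theta$. If $\theta>\theta'$, subadditivity gives $\gamma(\theta)\ge\gamma(\theta')-C_K\theta$. $\square$

We now use the classical space-time extension, which goes back to Rishel and Warga; see [15] and the references there. Put $T:=b-a$. A *process* is an integrable $W=(w_0,w):[0,S]\to[0,\infty)\times\mathbb R^m$, with $S$ free, such that $\int w_0=T$. Its trajectory, endpoint and cost are given by

$$y_W'=\sum_{i=0}^m w_iX_i(y_W),\quad y_W(0)=A,\qquad \mathrm{End}(W):=y_W(S),\qquad I(W):=\int_0^SF(y_W,W)\,ds .$$

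Endpoint and cost are invariant under reparametrization. A control $u$ gives the process $(1,u)$.

Conversely, if $w_0>0$ a.e., then $t(s):=a+\int_0^sw_0$ has an absolutely continuous inverse. The control $u:=(w/w_0)\circ t^{-1}$ then has the same endpoint and cost as $W$. Every process is an $L^1$ limit of such processes, so the bound in (BH4) extends to all of them.

**Proposition 7** *(Compare [15].) The cost $I$ has a minimizer among the processes with $\mathrm{End}(W)=B$, and it can be parametrized so that $|W|=1$ a.e. If it has $w_0>0$ a.e., then it yields a solution of $(\mathcal{OCP})$, and the two minima are equal.*

**Proof:** Parametrize a minimizing sequence $W_j$ on $[0,1]$ with $|W_j|$ constant. These constants are bounded, because $F\ge c_1w_0+c_2|w|$. Along a subsequence, $W_j\to W$ weakly* in $L^\infty$ and the trajectories converge uniformly. The equation is linear in $W$, so their limit is $y_W$.

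By (7), $I(W_j)=\int F(y_W,W_j)+o(1)$, and convexity gives $I(W)\le\liminf I(W_j)$. Reparametrize $W$ by $\int_0^s|W|$. The last assertion follows from the correspondence above. $\square$

From now on $\overline W=(w_0,w)$ is any such minimizer, defined on $[0,S]$, with $|\overline W|=1$ and trajectory $y$. Let $K$ be a closed ball containing the 1-neighbourhood of $y$, and set

$$\sigma:=\sigma_K,\qquad Z:=\{s:w_0(s)=0\},\qquad \Sigma:=\text{the support of the measure }w_0\,ds .$$

Our goal is $|Z|=0$. Constants $C$ may depend on the data, on $\overline W$ and on the function $\psi$ below, but never on $\theta$, $E$ or $R$.

Fix $\psi\in L^\infty$ with $\int\psi w_0=1$; unless otherwise stated, $\psi=1/T$. For integrable $\theta\ge0$ put

$$\varepsilon:=\int_0^S\theta\,ds,\qquad W^\theta:=(w_0+\theta-\varepsilon\psi w_0,\ w),$$

$$\Gamma(\theta):=\int_0^S\big[F(y,w_0,w)-F(y,w_0+\theta,w)\big]\,ds .$$

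**Proposition 8** *For $\varepsilon$ small, $W^\theta$ is a process, and*

$$\|y_{W^\theta}-y\|_\infty\le C\varepsilon,\qquad I(W^\theta)\le I(\overline W)-\Gamma(\theta)+C\varepsilon . \tag{10}$$

*Let $Z'\subset Z$ and $E:Z'\to(0,\infty)$ be measurable. If $\theta=\sigma(E(s))/E(s)$ on $Z'$ and $\theta=0$ elsewhere, then*

$$\Gamma(\theta)\ge\int_{Z'}\sigma(E(s))\,ds-C\varepsilon . \tag{11}$$

**Proof:** The first component of $W^\theta$ has integral $T$. It equals $(1+\kappa(s))(w_0+\theta)$ with $|\kappa|\le\varepsilon\|\psi\|_\infty\le1$, so it is nonnegative. Since $\|W^\theta-\overline W\|_1\le C\varepsilon$, Gronwall's lemma gives the first inequality. By (7) and (8),

$$I(W^\theta)\le\int F(y,W^\theta)+C\varepsilon\le\int F(y,w_0+\theta,w)+C\varepsilon .$$

Finally $|w|=1$ on $Z$, so (11) follows from (9). $\square$

In the rest of this section $X_0$ is smooth. Let $\Phi_s$ be the flow of $\overline W$ from $s$ to $S$, defined near $y(s)$. For a smooth field $Y$ put $Y^s:=(\Phi_s)_*Y$ and $\widehat Y(s):=Y^s(B)$. Near $B$, the fields $Y^s$ and their space derivatives are Lipschitz in $s$. Differentiation gives

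$$\frac{d}{ds}\widehat Y=\sum_{i=0}^m w_i\,\widehat{[X_i,Y]}\quad\text{a.e.} \tag{12}$$

If $v=(v_0,\dots,v_m)$ is small in $L^1$, then $z(s):=\Phi_s(y_{\overline W+v}(s))$ solves

$$z'=\sum_{i=0}^m v_iX_i^s(z),\qquad z(0)=B . \tag{13}$$

Iterating this equation,

$$\mathrm{End}(\overline W+v)=B+\sum_i\int v_i\widehat X_i\,ds+\sum_{i,j}\iint_{r<s}v_i(r)v_j(s)\,DX_j^s(B)X_i^r(B)\,dr\,ds+O(\|v\|_1^3). \tag{14}$$

Define

$$V:=\mathrm{span}\big\{\widehat X_i(s),\ \widehat{[X_i,X_j]}(s):\ s\in\Sigma,\ 1\le i,j\le m\big\},$$

and let $\Pi$ be the orthogonal projection onto $V^\perp$.

**Proposition 9** *We have $\widehat Y(s)\in V$ for all $Y\in\mathcal M$ and $s\in\Sigma$. In particular, $(RC)$ implies $V=\mathbb R^n$.*

**Proof:** The fields $Y$ with $\Pi\widehat Y=0$ on $\Sigma$ form a module containing the $X_i$ and $[X_i,X_j]$, $i,j\ge1$. Suppose that $Y,[X_1,Y],\dots,[X_m,Y]$ belong to it. The Lipschitz function $\Pi\widehat Y$ vanishes on $\Sigma$, so its derivative vanishes a.e. on $\Sigma$.

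By (12), the continuous function $\Pi\widehat{[X_0,Y]}$ then vanishes a.e. for the measure $w_0\,ds$, hence on all of $\Sigma$. So the module contains $\mathcal M$. The last assertion follows because $\Sigma\ne\emptyset$. $\square$

Under $(RC)$, an error in the endpoint can be repaired at a proportional cost. The loops in the next proof are those behind the Goh condition, as in Agrachev & Sarychev [4]. For their role in the Lipschitz continuity of coercive costs, see [2], [1].

**Proposition 10** *Assume $(RC)$ and $(SH)$. Every process $W$ on $[0,S]$ close enough to $\overline W$ in $L^\infty$ satisfies*

$$I(\overline W)\le I(W)+C\,|\mathrm{End}(W)-B| .$$

**Proof:** The map $W\mapsto y_W$ is smooth near $\overline W$, from $L^\infty$ to $C^0$. Let $\mathcal U$ be the vector space of bounded $v=(0,v_1,\dots,v_m)$ which vanish outside $\{w_0\ge\eta\}$ for some $\eta>0$. We claim that for each unit vector $q$, one of the following holds:

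- $q\cdot\mathrm{End}'(\overline W)v>0$ for some $v\in\mathcal U$;
- $q\cdot\mathrm{End}''(\overline W)$ is positive definite on an $(n+1)$-dimensional subspace of $\mathcal U$.

Since $V=\mathbb R^n$, there are $s_0\in\Sigma$ and $i,j\ge1$ with $q\cdot\widehat X_i(s_0)\ne0$ or $q\cdot\widehat{[X_i,X_j]}(s_0)>0$. Given $\delta>0$, choose $\eta>0$ so that $P:=\{|s-s_0|<\delta,\ w_0\ge\eta\}$ has positive measure. In the first case take $v_i=\pm\mathbf 1_P$, with $\delta$ small, and the other components zero.

In the second case let $\tau(s):=|P\cap[0,s]|/|P|$. For $c\in\mathbb R^{n+1}$ take

$$(v_i,v_j):=\frac{d}{ds}\sum_{l=1}^{n+1}c_l\big(\cos2\pi l\tau(s)-1,\ \sin2\pi l\tau(s)\big),$$

and the other components zero. Then $\|v\|_1\le C|c|$, uniformly in $\delta$ and $\eta$. Freezing the fields at $s_0$, we see that the quadratic term of (14) equals

$$\pi\sum_l l\,c_l^2\ \widehat{[X_i,X_j]}(s_0)+O(\delta|c|^2).$$

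For $\delta$ small this proves the claim.

Both alternatives persist under small changes of $q$ and of the base point. Moreover, an $(n+1)$-dimensional space meets $\ker\mathrm{End}'(W)$ nontrivially. By compactness of the sphere there are therefore $\eta,c_0>0$ and $0<\rho<\eta/2$ with the following property. If $\|W-\overline W\|_\infty\le\rho$ and $|q|=1$, some $v\in\mathcal U$, with $\|v\|_\infty=1$ and vanishing outside $\{w_0\ge\eta\}$, satisfies

$$q\cdot\mathrm{End}'(W)v\ge c_0,\qquad\text{or}\qquad \mathrm{End}'(W)v=0\ \text{ and }\ q\cdot\mathrm{End}''(W)(v,v)\ge2c_0 . \tag{15}$$

If $W$ is also a process, then for small $t$, uniformly in $W$ and $v$,

$$I(W+tv)\le I(W)+C|t|,\qquad I(W+tv)+I(W-tv)\le2I(W)+Ct^2 . \tag{16}$$

The first inequality follows from Proposition 6. For the second, write $y_{W\pm tv}=y_W\pm t\zeta+O(t^2)$ with $\zeta$ bounded; by (7) the remainder contributes $O(t^2)$. On $\{w_0\ge\eta\}$ the first component of $W$ is at least $\eta/2$, and there $F$ is $C^{1,1}$. Elsewhere $v=0$, and $(SH)$ gives

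$$F(x+t\zeta,W)+F(x-t\zeta,W)-2F(x,W)\le C|W|\,t^2|\zeta|^2 .$$

By continuity this inequality also holds when the first component of $W$ is zero. This proves (16).

Now let $e:=B-\mathrm{End}(W)\neq0$, take $v$ corresponding to $q=e/|e|$, and let $0<\mu\le1$. In the first case of (15) put $W^+:=W+\mu|e|v$. In the second put $W^+:=W\pm\sqrt{\mu|e|}\,v$, with the sign giving the smaller cost. For $|e|$ small, $\Delta:=\mathrm{End}(W^+)-\mathrm{End}(W)$ satisfies $|\Delta|\le C\mu|e|$ and $q\cdot\Delta\ge c_0\mu|e|/2$. Hence

$$|e-\Delta|^2\le(1-c_0\mu+C^2\mu^2)|e|^2,\qquad I(W^+)\le I(W)+C|e| .$$

Fix $\mu$ so that the factor is less than one, and iterate. The errors decrease geometrically, so the norms of all the corrections add up to at most $C|e|^{1/2}$. If the initial $W$ is close enough to $\overline W$, the iterates stay in the ball of radius $\rho$. They converge to a process with endpoint $B$ and cost at most $I(W)+C|e|$. $\square$

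In step three we need to distinguish between errors inside and outside $V$.

**Proposition 11** *Let the step be at most three at $B$, and put $e:=\int(\theta-\varepsilon\psi w_0)\widehat X_0\,ds$. For $\varepsilon$ small,*

$$\Gamma(\theta)\le C\big(\varepsilon^{2/3}+|e|^{1/2}+|\Pi e|^{1/3}\big). \tag{17}$$

**Proof:** Fix a basis $\widehat Y_l(s_l)$ of $V$, each $Y_l$ being some $X_i$ or $[X_i,X_j]$ with $i,j\ge1$. Write $\Pi e-e=\sum_l c_l\widehat Y_l(s_l)$, so that $|c|\le C|e|\le C\varepsilon$.

At $s_l$ insert into $W^\theta$ a piece with zero first component and $L^1$ norm at most $C|c_l|^{1/2}$, which sends each nearby point $x$ to $x+c_lY_l(x)+O(|c_l|^{3/2})$. The flow of $X_i$, or the usual commutator of four flows, does this.

Outside the inserted pieces the new trajectory is within $C\varepsilon$ of $y$. As in Proposition 8, its cost is at most

$$I(\overline W)-\Gamma(\theta)+C\varepsilon+C|e|^{1/2}.$$

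In the variable $z$ of (13), the motion between insertions is $z'=(\theta-\varepsilon\psi w_0)(\widehat X_0+O(\varepsilon))$. The $l$-th insertion adds $c_l\widehat Y_l(s_l)+O(|c|^{3/2}+\varepsilon^2)$. So the new endpoint is

$$B+\Pi e+O\big(\varepsilon^2+|e|^{3/2}\big).$$

Append a path given by Proposition 4(i), with zero first component. By (7) it costs at most $C(|\Pi e|+\varepsilon^2+|e|^{3/2})^{1/3}$. Minimality of $\overline W$ gives (17). $\square$

## 4 Main results

Our first theorem needs the bracket condition only at the target, and no smoothness of the drift beyond (BH1).

**Theorem 12** *Assume $(BH1)$–$(BH4)$. If the step is at most $k$ at $B$ and $(G_k)$ holds, then $(\mathcal{OCP})$ has a solution.*

**Proof:** Suppose $|Z|>0$. For a large constant $E$, take $\theta:=(\sigma(E)/E)\mathbf 1_Z$. Then $\varepsilon=|Z|\sigma(E)/E$ is positive and small. By (10) and (11),

$$I(W^\theta)\le I(\overline W)-E\varepsilon+C\varepsilon,\qquad|\mathrm{End}(W^\theta)-B|\le C\varepsilon .$$

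By Proposition 4(i) we can append a piece with zero first component which ends at $B$ and costs at most $C\varepsilon^{1/k}$. Minimality gives $E\varepsilon\le C\varepsilon^{1/k}$, that is,

$$E\,\big(|Z|\,\sigma(E)\big)^{k-1}\le C\quad\text{for all large }E .$$

This is absurd if $k=1$, and contradicts $(G_k)$ if $k\ge2$. So $|Z|=0$, and Proposition 7 applies. $\square$

For smooth drifts, less growth is needed in steps two and three.

**Theorem 13** *Assume $(BH1)$–$(BH4)$ and $(SH)$, with $X_0$ smooth. If $(RC)$ and $(G)$ hold, then $(\mathcal{OCP})$ has a solution. Moreover, every optimal control is bounded.*

**Proof:** Propositions 8 and 10 give a constant $C_1$ such that $\Gamma(\theta)\le C_1\varepsilon$ whenever $\|\theta\|_\infty$ is small. Fix $E:=C_1+C_K+2$ and $\theta_0:=\sigma(E)/E>0$.

By (9) and the uniform continuity of $F$ on compact sets, there is $\eta>0$ such that

$$F(y,w_0,w)-F(y,w_0+\theta_0,w)\ge(C_1+1)\,\theta_0\quad\text{a.e. on }\{w_0<\eta\}.$$

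By convexity, the same holds with any $\theta_1\in(0,\theta_0)$ in place of $\theta_0$. Taking $\theta=\theta_1\mathbf 1_{\{w_0<\eta\}}$ with $\theta_1$ small, we get $(C_1+1)\varepsilon\le C_1\varepsilon$. Hence $w_0\ge\eta$ a.e., and $\overline W$ yields a solution with $|u|\le1/\eta$.

The two minima are now equal. So every solution of $(\mathcal{OCP})$, once reparametrized, can be taken as $\overline W$. $\square$

**Theorem 14** *Assume $(BH1)$–$(BH4)$, with $X_0$ smooth. If the step is at most three at $B$ and $(G_3^*)$ holds, then $(\mathcal{OCP})$ has a solution.*

**Proof:** We first note that

$$\Big\{\int\psi w_0\,(1,\widehat X_0)\,ds:\psi\in L^\infty\Big\}=\mathrm{span}\big\{(1,\widehat X_0(s)):s\in\Sigma\big\}, \tag{18}$$

because these subspaces of $\mathbb R^{1+n}$ have the same annihilator. Suppose $|Z|>0$.

*Case 1: $\Sigma=[0,S]$.* By (18) we can choose $\psi$ so that $\int\psi w_0(1,\widehat X_0)$ is the mean of $(1,\widehat X_0)$ over $Z$. For $\theta=(\sigma(E)/E)\mathbf 1_Z$ we then have $e=0$. By (11) and (17), $E\varepsilon\le C\varepsilon^{2/3}$. Thus $\sigma(E)\le CE^{-2}$ for large $E$, contrary to $(G_3^*)$.

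*Case 2: $\Sigma\ne[0,S]$.* There is a nonempty open interval $Q\subset[0,S]\setminus\Sigma$ with an endpoint $s_1\in\Sigma$, and $w_0=0$ a.e. on $Q$. Choose $\psi$ with $\int\psi w_0(1,\widehat X_0)=(1,\widehat X_0(s_1))$. Then

$$e=\int\theta(s)\big(\widehat X_0(s)-\widehat X_0(s_1)\big)\,ds .$$

By Proposition 9, the Lipschitz functions $\Pi\widehat{[X_i,X_0]}$ vanish at $s_1$. Therefore (12) gives

$$|\widehat X_0(s)-\widehat X_0(s_1)|\le C|s-s_1|,\qquad\big|\Pi\big(\widehat X_0(s)-\widehat X_0(s_1)\big)\big|\le C|s-s_1|^2 .$$

For $R>1/|Q|$ large, use the variable $r:=R^3|s-s_1|$ on $Q$. Put $\theta:=\sigma(r^2)/r^2$ on the part of $Q$ where $R\le r\le R^2$, and $\theta:=0$ elsewhere. With $N:=\int_R^{R^2}\sigma(r^2)\,dr$, we obtain

$$\varepsilon\le NR^{-5},\qquad|e|\le CNR^{-7},\qquad|\Pi e|\le CNR^{-9}.$$

Since $N\le CR^2$, the number $\varepsilon$ is small. By (11), $\Gamma(\theta)\ge NR^{-3}-C\varepsilon$. Multiplying (17) by $R^3$, we find

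$$N\le C\big(N^{2/3}+N^{1/2}+N^{1/3}\big).$$

So $N$ stays bounded as $R\to\infty$, again contrary to $(G_3^*)$. Hence $|Z|=0$. $\square$

**Corollary 15** *Let $f_0\ge0$ be lower semicontinuous, not necessarily convex, and satisfy the first inequality in $(BH3)$. Suppose that the hypotheses of Theorem 12, 13 or 14 hold with $f_0^{**}$ in place of $f_0$. If every $L(x,\cdot)$ is almost convex, then $(\mathcal{OCP})$ has a solution.*

**Proof:** The problem with lagrangian $f_0^{**}$ has a solution, and Proposition 5 applies. $\square$

We turn to the converses. Cases (b)–(e) below are built on Martinet's distribution, whose singular line underlies Montgomery's abnormal minimizer [17]. A drift of one sign obstructs controllability in a similar way in [3, §2].

**Theorem 16** *Let $h\in\mathcal H$ and $f_0=h(|u|)$. In each case below there is a problem of the stated kind which satisfies $(BH1)$–$(BH4)$ and has no solution. The bounds on the step hold at every point.*

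*(a) If $(G)$ fails: a scalar linear system of step one.*

*(b) If $k\ge4$ and $(G_k)$ fails: a polynomial system in $\mathbb R^4$ of step at most $k$.*

*(c) If $\int_0^1\sqrt{h^*}<\infty$: a polynomial system in $\mathbb R^3$ of step at most three.*

*(d) If $(G_3)$ fails: a system in $\mathbb R^3$ of step at most three, with locally Lipschitz drift.*

*(e) For every $h$: a smooth system in $\mathbb R^4$.*

**Proof:** Take $[a,b]=[0,1]$ and $A=0$.

In case (a), $h^*(1)<\infty$. Consider $x'=-Mx+u$ with $M>h^*(1)$ and $B=1$. Writing $p(t):=e^{-M(1-t)}$, admissibility means $\int pu=1$. So $J\ge1-\int h^*(p)$, with equality only for $u=u_*:=(h^*)'(p)\ge0$. But

$$\int_0^1pu_*\,dt=\frac{h^*(1)-h^*(e^{-M})}{M}<1,$$

so $u_*$ is not admissible. Adding to $u_*$ a suitable multiple of $\mathbf 1_{[1-\tau,1]}$ makes it admissible. As $\tau\to0$ the added $L^1$ norm tends to $1-\int pu_*$. Since $h$ is 1-Lipschitz, the cost tends to the lower bound. This proves (a).

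For the other cases, fix $\beta>0$ such that $h$ has slope at least $1/2$ on $[\beta/4,\infty)$. Consider

$$\begin{aligned}x_1'&=u_1, & x_3'&=x_2^2\,\chi(x_2)\,(u_1+\beta)+M\phi(x_1),\\ x_2'&=u_2, & x_4'&=x_2^2\,(u_1+\beta),\end{aligned} \tag{19}$$

with $M>0$, target $B=(1,0,\dots,0)$, and the following choices.

- In (b): $\chi(r)=r^{k-3}$ and $\phi(r)=r^2$.
- In (c): $k=3$, $\chi=1$, $\phi(r)=r^2$, and $x_4$ is omitted.
- In (d): as in (c), but $\phi(r)=|r|$.
- In (e): $M=1$ and $\phi(r)=r^2$. The function $\chi$ is smooth, even, flat at $0$, and positive and nondecreasing on $(0,\infty)$.

The constant $M$ in (b)–(d) and the function $\chi$ in (e) are chosen at the end. The system is triangular, so the bound in (BH4) holds. Bracketing $X_1$ with $X_2=\partial_2$ differentiates it in $x_2$. Hence the step is at most $k$ in (b)–(d). In (e) it is at most four wherever $(x_2^2\chi)'''\ne0$, which happens for arbitrarily small $x_2$.

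*The infimum is at most 1.* Let $\eta>0$. Starting from $B$, move a little along $X_2$ to a point of finite step, apply a control from Proposition 4(ii), and retrace the whole path. This gives a control $\omega$ of (6), with $\|\omega\|_1<\eta$, which leads from $B$ to $B$ and at which the endpoint map is a submersion.

Restrict that map to an $n$-dimensional affine space through $\omega$ on which it is a local diffeomorphism. Adding the drift $\tau X_0$ to (6), and moving the initial point slightly, changes the restricted map uniformly little near $\omega$. By Brouwer degree it still takes the value $B$. After rescaling time, we conclude: for all small $\tau>0$, system (19) steers every point of a fixed neighbourhood of $B$ to $B$ in time $\tau$, with $\|u\|_1<\eta$.

Now rest at the origin until time $1-2\tau$, and apply $u=(1/\tau,0)$ for time $\tau$. This reaches a point within $M\tau$ of $B$, from which we finish as above. Since $h(r)\le r$, we obtain an admissible pair of cost at most $1+\eta$.

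*Every admissible pair costs more than 1.* Suppose that $J(x,u)\le1$. Put

$$\varepsilon:=\int_0^1\phi(x_1)\,dt,\qquad\xi:=h(|u|)-h(u_1^+)\ge0,\qquad\Xi:=\int_0^1\xi\,dt\le1 .$$

Here $\varepsilon>0$, because $x_1$ is continuous and $x_1(1)=1$.

By (4), $h(r)+E\ge(1-\sigma(E))r$ for $r,E\ge0$, and $\sigma\le1$. So, for every $\lambda>0$,

$$\int_0^1h(u_1^+)\,dt+\lambda\varepsilon\ \ge\ \int_0^1\big(1-\sigma(\lambda\phi(x_1))\big)x_1'\,dt=1-\int_0^1\sigma(\lambda\phi(r))\,dr .$$

It follows that

$$\Xi\le g(\varepsilon):=\inf_{\lambda>0}\Big\{\int_0^1\sigma(\lambda\phi(r))\,dr+\lambda\varepsilon\Big\}. \tag{20}$$

Next we bound $\Xi$ from below. With $v:=u_1+\beta$, we claim that

$$|v|\le v+8\xi,\qquad|u_2|\le|v|+4\xi . \tag{21}$$

If $u_1\le-\beta/2$, then $\xi=h(|u|)\ge\frac12(|u|-\beta/4)\ge|u|/4$. Both $v^-$ and $|u_2|$ are at most $|u|$, so (21) holds. If $u_1>-\beta/2$, then $v\ge\max\{\beta/2,u_1^+\}$. In that case either $|u_2|\le v$, or $\xi\ge h(|u_2|)-h(v)\ge\frac12(|u_2|-v)$. This proves the claim.

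The terminal conditions give $\int x_2^2v\,dt\le0$: the integral is $0$ in $\mathbb R^4$, and $-M\varepsilon$ in $\mathbb R^3$. Let $H:=\max|x_2|$. Multiply (21) by $x_2^2$ and integrate. Since $x_2(0)=x_2(1)=0$, we get

$$\int_0^1x_2^2|v|\,dt\le8H^2\Xi,\qquad\tfrac23H^3\le\int_0^1x_2^2|x_2'|\,dt\le12H^2\Xi .$$

Thus $H\le\varrho:=18\,\Xi$. From $x_3(1)=0$ and (20) we obtain

$$0<M\varepsilon\le8H^2\chi(H)\,\Xi\le\varrho^3\chi(\varrho),\qquad\varrho\le18\,g(\varepsilon). \tag{22}$$

In (b)–(d) we have $\int_0^1\sigma(\lambda\phi(r))\,dr\le C\lambda^{-1/(k-1)}$ for all $\lambda>0$. Indeed, in (b) and (d), $\sigma(E)\le CE^{-1/(k-1)}$ for all $E>0$, and $\phi^{-1/(k-1)}$ is integrable on $(0,1)$. In (c) the integral is at most $\lambda^{-1/2}\int_0^1\sqrt{h^*}$, by Remark 2.

Taking $\lambda=\varepsilon^{-(k-1)/k}$ gives $g(\varepsilon)\le C_0\varepsilon^{1/k}$, with $C_0$ independent of $M$. Then (22) yields $M\varepsilon\le\varrho^k\le(18C_0)^k\varepsilon$. This is false once $M>(18C_0)^k$.

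In (e), the function $g$ is nondecreasing and does not depend on $\chi$. Also $g(0+)=0$, because $\sigma(E)\to0$ as $E\to\infty$. So we can choose $\chi$ small enough that $18\,g(r^3\chi(r))<r$ for $0<r\le18$. This contradicts (22) at $r=\varrho$.

In every case the infimum equals 1 and is not attained. $\square$

Say that $h\in\mathcal H$ *guarantees existence in step $k$* if $(\mathcal{OCP})$ with $f_0=h(|u|)$ has a solution for all $n,m$, all smooth $X_0,\dots,X_m$ of step at most $k$ everywhere, and all boundary data satisfying (BH4).

**Theorem 17** *Let $h\in\mathcal H$.*

*(i) Let $k\le2$, and if $k=2$ let $h(|u|)$ be of class $C^{1,1}_{loc}$. Then $h$ guarantees existence in step $k$ if and only if $h^*$ is unbounded on $[0,1)$.*

*(ii) In step three, $h$ guarantees existence if $(G_3^*)$ holds, and only if $\int_0^1\sqrt{h^*}=\infty$.*

*(iii) For $k\ge4$, $h$ guarantees existence in step $k$ if and only if*

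$$\limsup_{p\uparrow1}\,(1-p)^{k-1}h^*(p)=\infty .$$

*(iv) If locally Lipschitz drifts are admitted, the equivalence in (iii) holds for every $k\ge3$.*

**Proof:** Use Remark 2 throughout. Sufficiency follows from Theorem 13 for $k=2$, from Theorem 14 in (ii), and from Theorem 12 otherwise. Necessity follows from Theorem 16. $\square$

**Remark 18** Part (ii) is not a full characterization. It leaves open, for instance, the case in which $\sigma(r^2)$ is comparable to $1/(r\log r)$. We do not know whether $\int_0^1\sqrt{h^*}=\infty$ is sufficient.

## 5 Examples of application

**Example 19** The functions (3) belong to $\mathcal H$. We have $h_\alpha'(r)=1-(1+r)^{\alpha-1}$, so $h_\alpha(|u|)$ is $C^{1,1}$, and

$$(h_\alpha^*)'(p)=(1-p)^{-1/(1-\alpha)}-1 .$$

Thus $h_\alpha^*$ is unbounded on $[0,1)$ exactly when $\alpha\ge0$.

For $0<\alpha<1$, (5) shows that $\sigma(E)$ is comparable to $E^{-(1-\alpha)/\alpha}$ for large $E$. Hence, for $k\ge2$, $(G_k)$ holds exactly when $\alpha>1-1/k$. Condition $(G_3^*)$ holds for $\alpha\ge2/3$, while $\int_0^1\sqrt{h_\alpha^*}<\infty$ for $\alpha<2/3$. Theorem 17 now gives the last column of the table in section 1.

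In particular, in step three $h_{2/3}$ gives existence for all smooth drifts satisfying (BH4), but not for all locally Lipschitz ones. The function $h_{1/2}$ satisfies the classical energy condition, yet it has no minimizer for a polynomial system in $\mathbb R^3$.

**Example 20** $(n\ge3,\ m=2)$ Consider the chained system

$$X_1=\partial_1+\sum_{j=2}^{n-1}x_j\,\partial_{j+1},\qquad X_2=\partial_2,$$

which has step $n-1$. Let $X_0$ be locally Lipschitz with at most linear growth, and take any feasible boundary data. Let

$$f_0(x,u):=g_1(x)\,h_\alpha(|u|)+g_0(x),$$

with $g_1\ge1$ and $g_0\ge0$ locally Lipschitz. By (4), $\sigma_K(E)\ge\sigma(E+\max_Kg_0)$, where $\sigma$ corresponds to $h_\alpha$. So Theorem 12 gives a solution if $\alpha>(n-2)/(n-1)$. If $X_0,g_0,g_1$ are smooth, then $\alpha\ge0$ suffices for $n=3$, and $\alpha\ge2/3$ suffices for $n=4$.

**Example 21** Keep the system and $g_0$ of Example 20, with $\alpha>(n-2)/(n-1)$. Let $\omega\ge0$ be continuous and vanish wherever $X_0\ne0$. Consider the non-convex, non-coercive lagrangian

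$$f_0(x,u):=h_\alpha\big((|u|-1)^+\big)+\omega(x)\,|u|\,(1-|u|)^++g_0(x).$$

Its bipolar is obtained by deleting the middle term. It satisfies $(G_{n-1})$, since the polar of $h_\alpha((r-1)^+)$ is $p+h_\alpha^*(p)$.

Where $\omega(x)=0$, the function $L(x,\cdot)$ is convex. Where $\omega(x)>0$, it is almost convex, with $\lambda=0$ and $\Lambda=1/|u|$ for $0<|u|<1$. Corollary 15 gives a solution.

**Example 22** $(n=2,\ m=1)$ The pendulum $q''=-\sin q+u$ satisfies $(RC)$, although its single controlled field generates no brackets. All boundary data are feasible. By Theorem 13, for every smooth $g_0\ge0$ the integral

$$\int_a^b\big(|u|-\log(1+|u|)+g_0(q,q')\big)\,dt$$

attains its minimum, at a bounded control.
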